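# Causal Bandits with Backdoor Adjustment: A Worst-Case Regret Threshold at Running Time $2^p$ under SETH

Claude

*Autonomous unpublished manuscript*

## Abstract

In a causal bandit with an unknown graph, observational data can remove the dependence of the regret on the number of arms. The Bayesian Backdoor Bandit (BBB) of Huang & Zhou (2023) obtains this benefit by averaging backdoor adjustments over graphs, at a cost exponential in the number $p$ of variables. We determine how far that cost can be reduced in the worst case, assuming the randomized strong exponential time hypothesis (SETH).

We study a class of binary, strictly positive and faithful networks of in-degree at most $d$, in which polynomially many observational samples determine the rewards of all $K=2(p-1)$ atomic interventions. For polynomial horizons $T\ge p$ and large $p$, a policy with running time $2^p\,\mathrm{poly}(p)$ has regret at most 2 on this class. So does exact BBB, with two conventions for sparse counts. Under SETH, for every $\alpha<1$ there is a constant $d$ such that every policy with running time $O(2^{\alpha p})$ has worst-case regret $\Omega(\sqrt{KT})$ for infinitely many $p$, however many observational samples it draws. This is the rate of a policy that ignores the causal model. The same conditional time bound holds for approximately sampling the structure posterior from data generated by the model.

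## 1 Introduction

A multi-armed bandit policy chooses among $K$ arms for $T$ rounds and tries to earn almost as much as the best arm. When the arms are unrelated, the smallest possible worst-case regret is of order $\sqrt{KT}$, and a simple index policy attains it (Auer et al., 2002; Audibert & Bubeck, 2009).

In a causal bandit (Lattimore et al., 2016), the arms are interventions on one causal model, so passive observations may reveal something about all of them. Huang & Zhou (2023) showed how to use such observations when the graph is unknown. Their Bayesian Backdoor Bandit (BBB) estimates each reward by adjusting for each possible parent set, and averages the estimates over a posterior on graphs. Under assumptions on the posterior, and with enough observational data, they bound its Bayesian regret by $O(\sqrt{T\log T})$ for large $T$, with no dependence on $K$. Each exact posterior computation takes time $O(3^pp)$ on $p$ variables. They therefore also experimented with Markov chain Monte Carlo (MCMC), and left open how far the method can be scaled.

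The farming example used in both papers illustrates the question. Suppose that a farmer's records are so extensive that they determine which treatment is best, although reading off the answer appears to require a search over causal graphs. She does not need the graph, she may experiment every season, and she would welcome any gain over trial and error. Can a fast method give her part of the benefit of her records? We show that, under a standard complexity hypothesis, there are networks on which it can save only a constant factor.

### 1.1 Related Work

Regret lower bounds for causal bandits with limited prior knowledge were given by Lu et al. (2021), Liu et al. (2024) and Shahverdikondori et al. (2026). These bounds are information-theoretic, so they do not apply when the data already identify the best arm. For Gaussian networks, Zhao & Zhou (2025) proposed a cheaper alternative to BBB that compares candidate adjustment sets with experimental estimates. Their analysis assumes a gap between valid and invalid sets. We know of no earlier regret lower bound that isolates the cost of computing with observational data.

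Finding a highest-scoring graph is NP-hard (Chickering, 1996). Chickering et al. (2004) proved hardness in the large-sample limit, and Bhattacharyya et al. (2024) extended it to distributions promised to have a network with few parameters. Dynamic programming finds a highest-scoring graph in time $2^p\,\mathrm{poly}(p)$ (Silander & Myllymäki, 2006), and Pensar et al. (2020) gave the algorithm for parent set posteriors used in BBB. Closest to our exponent is the conference version of Harviainen et al. (2025), which shows that the base 2 is optimal under SETH when the local scores are arbitrary inputs. None of these results constrains a bandit policy, which can intervene and never has to output a graph.

Our proof borrows four devices:

- parity relations as gadgets for structure learning, as in Dasgupta (1999);
- the encoding of Boolean variables by half-sized subsets, from Cygan et al. (2016);
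- the change of measure of Auer et al. (2002);
- the pruning of candidate lists used for membership comparable sets (Beigel et al., 1995; Ogihara, 1995).

### 1.2 Our Contributions

We consider binary networks of bounded in-degree that satisfy an overlap condition and an identifiability condition (Section 4.1). For polynomial horizons $T\ge p$, the best worst-case regret on this class is as follows.

| Running time | Observational samples | Regret |
|---|---|---|
| polynomial | none | $O(\sqrt{KT})$ (Audibert & Bubeck, 2009) |
| $O(2^{\alpha p})$ with $\alpha<1$ | any number | $\Omega(\sqrt{KT})$ under SETH (Theorem 1) |
| $2^p\,\mathrm{poly}(p)$ | polynomially many | at most 2 for large $p$ (Proposition 3) |

The middle row is the main result. It holds for infinitely many $p$, and both the in-degree bound and the implied constant depend on $\alpha$. The other two rows show that neither its exponent nor its regret rate can be raised. Under the weaker exponential time hypothesis, the middle row still holds for some $\alpha>0$. Exact BBB, with the conventions of Section 2, also has regret at most 2 on the class. Thus, under SETH, the $3^p$ in its cost can be lowered to $2^p$ while keeping this guarantee, but no policy with a smaller base keeps it for every $d$.

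Section 2 fixes notation. Section 3 constructs the hard networks, and Section 4 gives the regret bounds. Section 5 draws a consequence for MCMC, and Section 6 discusses limitations. All proofs are in Appendix A.

## 2 Preliminaries

A causal Bayesian network $\mathcal B$ consists of a directed acyclic graph (DAG) on binary variables $\mathbf X=\{X_1,\dots,X_p\}$ and a conditional probability table for each variable. Its observational distribution is $P$. There are no hidden variables. The reward is $Y=X_p$, which may have children.

The $K=2(p-1)$ arms are all interventions $do(X_{\langle a\rangle}=x_a)$ on a single variable other than $Y$. Pulling an arm reveals one sample of all variables under that intervention. With $\mu_a$ the expected reward of arm $a$ and $\mu^*=\max_a\mu_a$, the regret is $R_T(\mathcal B)=\mathrm E\sum_{t\le T}(\mu^*-\mu_{a_t})$.

Let $\mathbb G_d$ be the set of DAGs with in-degree at most $d$. We measure the misfit of a DAG $\mathcal G$ to $P$ by

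$$\mathrm{Div}(\mathcal G)=\sum_i H(X_i\mid \mathbf{Pa}_i^{\mathcal G})-H(\mathbf X)=\sum_i I(X_i;\text{predecessors of }X_i\mid \mathbf{Pa}_i^{\mathcal G}). \tag{1}$$

Here $H$ is entropy, $I$ is mutual information, and predecessors refer to any topological order of $\mathcal G$. The true graph has $\mathrm{Div}=0$. The backdoor value of arm $a$ with adjustment set $\mathbf Z$ is

$$\mu_a(\mathbf Z)=\sum_{\mathbf z}P(Y=1\mid X_{\langle a\rangle}=x_a,\mathbf Z=\mathbf z)\,P(\mathbf Z=\mathbf z), \tag{2}$$

except that $\mu_a(\mathbf Z)=P(Y=1)$ when $Y\in\mathbf Z$. We write $\hat\mu_a(\mathbf Z)$ for its empirical version, computed from $n_0$ observational samples $\mathcal D_0$.

For each $a$ and $\mathbf Z$, BBB starts from a Beta prior with mean $\hat\mu_a(\mathbf Z)$ and updates it with the rewards of arm $a$. Mixing over the posterior of the parent set of $X_{\langle a\rangle}$, given all data $\mathcal D[t]$ up to round $t$, yields a distribution $\pi_a^t$. The arm with the largest index $U_a(t)$ is pulled. For a fixed $c_0\ge0$, the index is one of the following:

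- a draw from $\pi_a^{t-1}$ (TS);
- its mean plus $c_0\sqrt{\log t}$ standard deviations (UCB);
- its quantile of level $1-1/(t(\log T)^{c_0})$ (Bayes-UCB).

We adopt two conventions for sparse counts. An empirical conditional probability with an empty denominator is set to $1/2$. The sum of the two Beta parameters, which BBB chooses by matching an estimated variance, is set to $\sqrt{n_0}$ if it would be smaller or undefined. A Beta distribution with a zero parameter is read as a point mass.

As in Huang & Zhou (2023), the structure posterior uses the BDeu marginal likelihood, and the factor of each node omits the rounds in which that node was intervened on. The equivalent sample size is fixed. We allow any prior on $\mathbb G_d$ that gives every DAG probability at least $e^{-p^3}$. This covers the uniform prior and the prior proportional to the number of topological orders, which order MCMC targets.

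A *policy* is a randomized algorithm that receives $p$ and $T$, draws observational samples whenever it wishes, and pulls $T$ arms. Its running time is the total over all rounds, in the worst case over the samples it receives.

Let $s_k\le1$ be the infimum of those $s$ for which $k$-SAT on $n$ variables has a bounded-error randomized algorithm with running time $O(2^{sn})$. The randomized *exponential time hypothesis* (ETH) says that $s_3>0$. The randomized *strong exponential time hypothesis* (SETH) says that $s_k\to1$ (Impagliazzo & Paturi, 2001).

## 3 Designing Hard Networks from Selection Problems

We turn a combinatorial problem into a distribution that can be sampled without solving the problem. Every sparse DAG that fits the distribution will display a solution, namely the set of nodes that precede the reward. The constraints enforcing this act only on a rare event, which a large observational sample sees but which no atomic intervention can make likely.

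**Selection Problems.** Fix integers $h,\omega\ge2$ and put $g=\omega^2+1$. An instance has $N=gr$ *blocks*, arranged in $r$ groups of $g$. Each block consists of $2h$ *elements* in positions $1,\dots,2h$.

The instance also lists *forbidden sets* of elements, among them all $(h+1)$-subsets of each block. Every forbidden set has between 2 and $\omega$ elements, and every element lies in at most $\omega$ forbidden sets. A *solution* is a set of elements that has at least $h$ elements of each block and contains no forbidden set. It therefore has exactly $h$ elements of each block.

Finally, the instance specifies $M$ with $16\le M\le N$. For $i\le M$, let $A_i$ be the element in position 1 of block $i$. The instance *points to* $i^*$ if it has a solution, and every solution contains $A_{i^*}$ and no other $A_i$.

**Main Nodes and Linear Contexts.** The *main nodes* are the elements, one *checker* $C_j$ for each group $j\le r$, and the reward $Y$, which we also call $C_{r+1}$. Give them the capacities

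$$\mathrm{cap}(\text{element})=\omega^2,\qquad \mathrm{cap}(C_1)=gh,\qquad \mathrm{cap}(C_j)=gh+1\ \ (2\le j\le r),\qquad \mathrm{cap}(Y)=2.$$

A *linear context* is the uniform distribution on the assignments to the main nodes that satisfy one of the following systems over $\mathbb F_2$.

- **(a)** There is one system for each set $J$ of $h+1$ positions. In every block, the elements with positions in $J$ are equal. Each checker $C_j$ with $j\le r$ is the sum of the $g$ common values in its group.
- **(b)** There are two systems linking the checkers. One imposes $C_j=C_{j+1}$ for all odd $j\le r$, and the other does so for all even $j\le r$.
- **(c)** Color the forbidden sets greedily with $\omega^2$ colors, so that sets of the same color are disjoint. There is one system for each color. It imposes $\sum_{X\in F}X=Y$ for every forbidden set $F$ of that color.

Let $\ell$ be the least integer with $2^\ell>\binom{2h}{h+1}+2+\omega^2$. Assign a linear context to each nonzero string in $\{0,1\}^\ell$, using every context at least once. Put

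$$d=gh+\ell+4,\qquad m_X=d-2-\mathrm{cap}(X)\ge\ell+1 .$$

The in-degree bound $d$ depends only on $h$ and $\omega$.

**Anchor Nodes and the Distribution.** We add $d+2$ *anchor nodes*: bits $V_1,\dots,V_d$ and two *switches* $S_1,S_2$. There are then

$$p=2hN+r+d+3 \tag{3}$$

nodes in total. Given $T\ge p$, put $\lambda=T^{-30d}$ and choose powers of two $\eta$ and $\Delta$ with

$$\tfrac1{32}T^{-2}<\eta\le\tfrac1{16}T^{-2},\qquad \tfrac1{16}\sqrt{M/T}<\Delta\le\tfrac18\sqrt{M/T}.$$

Since $T\ge p\ge4M\ge64$, we have $\eta\ge T^{-3}$ and $1/T\le\Delta\le1/8$.

Under $P$, the bits $V_i$ are independent and uniform. Given these bits, the switches are independent. Each equals 1 with probability $\eta$ if $\sum_iV_i$ is even, and with probability $2\eta$ if it is odd. Given the anchor nodes, the main nodes are drawn as follows.

1. If $S_1S_2=0$, they follow the *star context* $Q$. In it, $Y$ is uniform, each $A_i$ independently agrees with $Y$ with probability $\frac12+\Delta$, and all other main nodes are independent uniform bits.
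2. If $S_1S_2=1$ and $V_1=\dots=V_\ell=0$, they are independent, and $X$ equals $V_1+\dots+V_{m_X}\pmod 2$ with probability $3/4$.
3. Otherwise, they follow the linear context assigned to $(V_1,\dots,V_\ell)$.

Given the instance, $P$ can be sampled in time $\mathrm{poly}(p,\log T)$.

**Reference Networks.** In the networks $\mathcal B_0,\dots,\mathcal B_M$, the anchor nodes are generated as above, while the main nodes ignore them and follow $Q$. In $\mathcal B_0$, all edges of the star point away from $Y$. In $\mathcal B_i$ with $i\ge1$, the star is oriented as $A_i\to Y\to A_j$ for $j\ne i$.

When the instance points to $i^*$, let $\mu_a^\circ$ be the reward of arm $a$ in $\mathcal B_{i^*}$. It is $\frac12\pm\Delta$ for the two arms on $A_{i^*}$, and $\frac12$ for every other arm.

**Proposition 1.** *Suppose that the instance points to $i^*$. Then $P$ is the observational distribution of a network $\mathcal B^\star$ with graph in $\mathbb G_d$. Under every arm, the distributions generated by $\mathcal B^\star$ and $\mathcal B_{i^*}$ are within total variation distance $2\eta$.*

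**Proposition 2.** *Suppose that the instance points to $i^*$, and let $\mathcal G\in\mathbb G_d$ have $\mathrm{Div}(\mathcal G)<2\lambda$ under $P$. In any topological order of $\mathcal G$, the elements preceding $Y$ form a solution. Moreover,*

$$\big|\mu_a(\mathbf{Pa}^{\mathcal G}_{\langle a\rangle})-\mu_a^\circ\big|\le4\eta\qquad\text{for every arm }a,$$

*whatever values in $[0,1]$ are used in (2) for probabilities conditional on null events.*

## 4 Regret Analysis

### 4.1 Networks with Identified Rewards

The following assumptions describe networks on which backdoor adjustment succeeds. They involve a parameter $0<\lambda\le1$.

**Assumption 1 (overlap).** *For every arm $a$ and every set $\mathbf Z$ of at most $d$ variables other than $X_{\langle a\rangle}$ and $Y$, the values $\mathbf z$ with $P(X_{\langle a\rangle}=x_a,\mathbf Z=\mathbf z)<\lambda$ have total probability at most $T^{-2}$.*

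**Assumption 2 (identifiability).** *If $\mathcal G\in\mathbb G_d$ and $\mathrm{Div}(\mathcal G)\le\lambda$, then $|\mu_a(\mathbf{Pa}^{\mathcal G}_{\langle a\rangle})-\mu_a|\le T^{-2}$ for every arm $a$.*

Let $\mathcal C=\mathcal C(p,d,T,\lambda)$ be the class of strictly positive, faithful networks with graph in $\mathbb G_d$ that satisfy both assumptions.

The *plug-in policy* finds a DAG $\hat{\mathcal G}\in\mathbb G_d$ with the largest marginal likelihood on $\mathcal D_0$, with local log scores rounded to integers. It then always pulls an arm that maximizes $\hat\mu_a(\mathbf{Pa}^{\hat{\mathcal G}}_{\langle a\rangle})$.

**Proposition 3.** *Fix $d$. Let $p$ be sufficiently large, $T\ge p$ and $n_0\ge(T/\lambda)^{10}$. Then the three BBB algorithms and the plug-in policy satisfy $R_T(\mathcal B)\le2$ for every $\mathcal B\in\mathcal C$. The plug-in policy runs in time $(2^p+n_0)\,\mathrm{poly}(p,\log n_0)$.*

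### 4.2 The Lower Bound

A policy with small regret can be used to rule out a value of $i^*$. Given a selection problem, run the policy with observational samples from $P$, but answer its pulls from $\mathcal B_0$. This simulation requires no solution. Let $\mathrm E_0$ denote expectation in the simulation, and let $\tau_i$ count the pulls that intervene on $A_i$.

**Proposition 4.** *Suppose that the instance points to $i^*$, and let $\lambda=T^{-30d}$. If a policy has regret at most $\sqrt{MT}/64$ on every network in $\mathcal C(p,d,T,\lambda)$, then $\mathrm E_0\tau_{i^*}>2T/M$.*

The least explored index is therefore different from $i^*$. Repeated use of this one deduction solves satisfiability.

**Theorem 1.** *Let $k\ge3$ and $0<\alpha<s_k$. There are constants $d$ and $c>0$, depending only on $k$ and $\alpha$, with the following property. Let $T=T(p)\ge p$ be computable in time polynomial in $p$. Then every policy with running time $O(2^{\alpha p})$ satisfies*

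$$\sup_{\mathcal B\in\mathcal C(p,d,T,T^{-30d})}R_T(\mathcal B)\ \ge\ c\sqrt{KT}$$

*for infinitely many $p$. In particular, the conclusion holds for every $0<\alpha<1$ under SETH, and for some $\alpha>0$ under ETH.*

**Remark 1.** When $T=2^{o(p)}$, Proposition 3 gives regret at most 2 on the same class in time $2^p\,\mathrm{poly}(p)$. Under SETH, the threshold is therefore at base 2 for every such horizon covered by Theorem 1.

**Remark 2.** The hard networks are faithful, but they are small perturbations of the networks $\mathcal B^\star$. Some closeness to unfaithfulness is necessary. If every pairwise dependence given at most $d$ variables had inverse polynomial strength, the PC algorithm (Spirtes & Glymour, 1991), limited to conditioning sets of that size, would find the equivalence class in polynomial time.

## 5 Limits to Scaling BBB with MCMC

Theorem 1 covers every implementation of BBB within its time bound, including those that sample graphs or restrict the search space. It also bounds the cost of the sampling step itself, on data drawn from a network that the prior supports.

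**Proposition 5.** *Assume SETH and let $0<\alpha<1$. There is a constant $d$ such that the following holds with $\lambda=p^{-30d}$ and $n_0=(p/\lambda)^{10}$. No algorithm with running time $O(2^{\alpha p})$ can sample within total variation distance $1/2$ of $P(\mathcal G\mid\mathcal D_0)$ with probability $1-o(1)$ over $\mathcal D_0$, uniformly over $\mathcal B\in\mathcal C(p,d,p,\lambda)$.*

This applies both to the uniform prior and to the prior targeted by order MCMC. Huang & Zhou (2023) observed occasional large regrets with order MCMC, and suggested its bias and insufficient convergence as possible causes. Proposition 5 does not diagnose those experiments. It does show that removing the bias cannot remove the worst-case convergence problem.

## 6 Discussion

Under SETH, on networks whose rewards are determined by observational data, time $2^p\,\mathrm{poly}(p)$ suffices for bounded regret at subexponential horizons. For any smaller base and a large enough in-degree bound, the worst-case regret is within a constant factor of that of an ordinary bandit.

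The result concerns the worst case. It neither contradicts the Bayesian bound of Huang & Zhou (2023) nor rules out fast methods for typical networks. The in-degree $d$ is a large constant, the reward has children, and identification relies on knowing the in-degree bound. The sample size in Proposition 3 is a polynomial of high degree, which we have not optimized. We do not know whether the gap persists with $n_0=O(T)$ samples, with in-degree three, or in linear Gaussian networks.

## A Proofs

*Proof of Proposition 1.* Let $\sigma$ be a solution. Order the nodes as follows: the bits $V_i$, the switches, the elements of $\sigma$, the checkers $C_1,\dots,C_r$, the reward $Y$, and the remaining elements.

Each switch has parents $V_1,\dots,V_d$. Each main node $X$ has parents $S_1,S_2,V_1,\dots,V_{m_X}$, which tell it the context. It also has the following main parents.

- An element has the earlier elements that share a forbidden set with it, and $Y$ if $Y$ is earlier. These include all earlier elements of its block, and number at most $\omega(\omega-1)+1\le\omega^2$.
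- A checker $C_j$ has the $gh$ elements of $\sigma$ in its group, and $C_{j-1}$ if $j\ge2$.
- The reward has $C_r$ and $A_{i^*}$.

The capacities are respected, so all in-degrees are at most $d$.

We now give the mechanisms. In each context, a node that is not mentioned is a fresh uniform bit.

- In the star context, $Y$ agrees with $A_{i^*}$ with probability $\frac12+\Delta$. Every other $A_i$ comes after $Y$ and agrees with it with that probability.
- In case 2 of the definition of $P$, each node is drawn as specified there.
- In a context (a), the earliest element of a block with position in $J$ lies in $\sigma$, because $h+(h+1)>2h$. The other elements of that block with positions in $J$ copy it. Each checker adds up the earliest such elements in its group.
- In a context (b), $C_{j+1}$ copies $C_j$ for the relevant $j$.
- In a context (c), the last element of each forbidden set of that color lies outside $\sigma$, and hence after $Y$. It is set to the value that satisfies the equation.

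Each context is generated correctly, so the observational distribution is $P$.

An arm leaves at least one switch untouched. Hence $S_1S_2=1$ has probability at most $2\eta$ under every arm. When $S_1S_2=0$, the mechanisms coincide with those of $\mathcal B_{i^*}$. Coupling the two networks gives the bound. $\square$

*Proof of Proposition 2.* Fix a topological order $\prec$ of $\mathcal G$, and write $\mathbf{Pa}(X)$ for the parents of $X$ in $\mathcal G$.

**Step 0: small misfit implies exact local independence.** We claim that

$$X\perp\mathbf W\mid\mathbf{Pa}(X)\quad\text{for every set }\mathbf W\supseteq\mathbf{Pa}(X)\text{ of at most }4d\text{ predecessors of }X. \tag{4}$$

The probability of each anchor configuration is an integer multiple of $2^{-d}\eta^2$. Given the anchor nodes, the probability of a configuration of at most $4d+1$ main nodes is an integer multiple of $\Delta^{4d+2}$ in each of the three cases. So every marginal probability on at most $4d+1$ nodes is an integer multiple of

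$$\theta=2^{-d}\eta^2\Delta^{4d+2}\ge T^{-(5d+8)}.$$

Since $d\ge4$, we have $\theta^4\ge\lambda$.

If (4) fails, there are values $x$ and $\mathbf w$, with $\mathbf z$ the restriction of $\mathbf w$ to $\mathbf{Pa}(X)$, such that $P(x,\mathbf w)P(\mathbf z)\ne P(x,\mathbf z)P(\mathbf w)$. The two sides differ by at least $\theta^2$, so $|P(x,\mathbf w)-P(x\mid\mathbf z)P(\mathbf w)|\ge\theta^2$. Pinsker's inequality and (1) give $\mathrm{Div}(\mathcal G)\ge2\theta^4\ge2\lambda$, a contradiction.

We use (4) through a *flip test*. Suppose that two configurations of $\mathbf W$ have positive probability, differ only at $X'$, and give $X$ different conditional distributions. Then $X'\in\mathbf{Pa}(X)$.

**Step 1: all anchor nodes precede all main nodes.** Let $X$ be the last anchor node. Let $\mathbf W$ consist of $\mathbf{Pa}(X)$ and the other anchor nodes. If a switch in $\mathbf W$ equals 0, the main nodes follow the strictly positive distribution $Q$ whatever the value of $X$, so they carry no information about $X$.

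Suppose that $X$ is one of the $V_i$. Given the other anchor nodes, the odds that $\sum_iV_i$ is odd are

$$\rho(S_1)\rho(S_2),\qquad\text{where }\rho(1)=2,\quad \rho(0)=\frac{1-2\eta}{1-\eta}\in[\tfrac12,1). \tag{5}$$

Starting from $S_1=S_2=0$, flipping any one of the other $d+1$ anchor nodes changes the distribution of $X$ and leaves a switch at 0. So $X$ has $d+1$ parents, which is impossible.

Thus $X$ is a switch, say $S_2$. Flipping each $V_i$ with $S_1=0$ shows that $\mathbf{Pa}(S_2)=\{V_1,\dots,V_d\}$. If a main node $X'$ preceded $S_2$, then (4) would make $X'$ independent of $S_2$ given $S_1,V_1,\dots,V_d$. But when $S_1=1$ and all $V_i=0$, the probability of $X'=1$ is $1/2$ for $S_2=0$ and $1/4$ for $S_2=1$.

**Step 2: the capacities hold.** Let $X$ be a main node, and let $\mathbf W$ consist of $\mathbf{Pa}(X)$ and the anchor nodes. Set the main nodes in $\mathbf W$ to 0. This has positive probability together with every anchor configuration.

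When $S_1=S_2=1$ and $V_1=\dots=V_\ell=0$, the probability of $X=1$ is $1/4$ or $3/4$, according to the parity of $V_{\ell+1}+\dots+V_{m_X}$. So these bits are parents of $X$.

Flipping one of $S_1,S_2,V_1,\dots,V_\ell$ leads to a context in which the distribution of $X$ does not depend on $V_{\ell+1}$. For at least one value of $V_{\ell+1}$, that flip therefore changes the distribution. So these nodes are parents too.

Hence $X$ has at least $m_X+2$ anchor parents, and its set $\Gamma_X$ of main parents has size at most $\mathrm{cap}(X)$.

Now apply (4) with all anchor nodes in $\mathbf W$, and condition on them. Since $3d+2\le4d$, in every context

$$X\perp\mathbf W'\mid\Gamma_X\quad\text{for every set }\mathbf W'\text{ of at most }d\text{ main predecessors of }X. \tag{6}$$

Suppose that, in a linear context, $X$ equals a sum of at most $d$ of its predecessors. By (6), $X$ is then a function of $\Gamma_X$ in that context. Comparing with the all-zero assignment gives the following rule:

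$$\text{every assignment that satisfies the system and has }X=1\text{ has a 1 in }\Gamma_X. \tag{7}$$

**Step 3: each checker has at least $h$ parents in each block of its group.** Fix $j\le r$ and a set $J$ of $h+1$ positions. Let $\Lambda_0=\{C_j\}$. For $1\le i\le g$, let $\Lambda_i$ consist of the elements with positions in $J$ in the $i$-th block of group $j$.

In the context (a) for $J$, the earliest nodes of $\Lambda_0,\dots,\Lambda_g$ sum to zero. Let $X\in\Lambda_i$ be the last of these $g+1$ nodes. For each $i'\ne i$, the indicator of $\Lambda_i\cup\Lambda_{i'}$ satisfies the system. Since $X$ is earliest in $\Lambda_i$, rule (7) gives it a parent in $\Lambda_{i'}$.

Thus $X$ has at least $g>\omega^2$ main parents. It cannot be an element, so $X=C_j$. As $J$ was arbitrary, $\Gamma_{C_j}$ meets every $(h+1)$-subset of every block in the group. It therefore contains at least $h$ elements of each such block.

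**Step 4: the checkers precede $Y$.** For $j\le r$, the indicator of $\{C_j,C_{j+1}\}$ satisfies the system (b) that equates these two nodes. By (7), one of them is a parent of the other.

Step 3 exhausts the capacity of $C_1$, so $C_1\to C_2$. That exhausts the capacity of $C_2$, and induction gives $C_1\to\dots\to C_r\to Y$. Consequently, the set $\sigma$ of elements preceding $Y$ has at least $h$ elements of each block. Also, $\Gamma_Y$ contains at most one element, because $\mathrm{cap}(Y)=2$.

**Step 5: $\sigma$ is a solution.** Suppose that $\sigma$ contains a forbidden set $F$. In the context (c) for its color, $Y$ is then a sum of $|F|\le d$ predecessors.

From each forbidden set of that color, choose one element outside $\Gamma_Y$. This is possible because each has at least two elements. The indicator of $Y$ and the chosen elements satisfies the system and vanishes on $\Gamma_Y$, contradicting (7).

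So $\sigma$ is a solution. In particular, $A_{i^*}\prec Y\prec A_i$ for all $i\ne i^*$.

**Step 6: the backdoor values.** Let $a=do(X=x)$ and $\mathbf Z=\mathbf{Pa}(X)$. Note that $P(S_1S_2=1)\le4\eta^2$.

First let $X$ be an anchor node. Then $\mathbf Z$ contains only anchor nodes. Given all the other anchor nodes, each value of $X$ has probability at least $\eta$, by the definition of the switches and by (5). Hence $P(x\mid\mathbf z)\ge\eta$. Since $Y$ is uniform given any anchor configuration with $S_1S_2=0$,

$$|\mu_a(\mathbf Z)-\tfrac12|\le\sum_{\mathbf z}\frac{P(x,\mathbf z,S_1S_2=1)}{P(x\mid\mathbf z)}\le4\eta .$$

Next let $X$ be a main node. If $Y\in\mathbf Z$, then $X\ne A_{i^*}$, and $\mu_a(\mathbf Z)=P(Y=1)$ is within $4\eta^2$ of $\frac12$. Otherwise, since both switches lie in $\mathbf Z$, the value $\mu_a(\mathbf Z)$ is within $4\eta^2$ of

$$\sum_{\mathbf u}Q(Y=1\mid X=x,\Gamma_X=\mathbf u)\,Q(\Gamma_X=\mathbf u). \tag{8}$$

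Null events occur only when $S_1S_2=1$, so the values assigned to them do not affect this bound.

If $X\ne A_{i^*}$, then $X\perp Y\mid\Gamma_X$ under $Q$. For $X\succ Y$ this is (6). For $X\prec Y$ it holds because $X$ is not in the star. In both cases (8) equals $\frac12$.

If $X=A_{i^*}$, then $\Gamma_X$ contains no node of the star. So (8) equals $Q(Y=1\mid A_{i^*}=x)=\mu_a^\circ$. $\square$

*Proof of Proposition 3.* All estimates are uniform over $T,\lambda,n_0$ and $\mathcal B$ as $p\to\infty$. Constants may depend on $d$, $c_0$ and the equivalent sample size.

Let $\mathcal E$ be the event that every empirical marginal probability on at most $d+2$ variables is within $n_0^{-1/3}$ of its true value. By Hoeffding's inequality, $\mathcal E$ fails with probability at most $2(2p+1)^{d+2}\exp(-2n_0^{1/3})$. This contributes $o(1)$ to the regret. We work on $\mathcal E$ from now on.

**Structure.** For fixed $\beta>0$ and all integers $m\ge0$, Stirling's formula gives

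$$\log\{\Gamma(m+\beta)/\Gamma(\beta)\}=m\log m-m+O(\log(m+2)).$$

A local BDeu log score based on $m$ rows is therefore $-m$ times the empirical conditional entropy, up to $O(\log m)$.

Adding at most $T$ arbitrary rows to $\mathcal D_0$ moves each empirical probability by at most $T/n_0\le n_0^{-1/3}$. So each empirical conditional entropy is within $O(n_0^{-1/3}\log n_0)$ of its value under $P$. Since $p/\lambda\le n_0^{1/10}$, for all $t\le T$ and $\mathcal G\in\mathbb G_d$ we obtain

$$\log P(\mathcal D[t]\mid\mathcal G)=-n_0\{H(\mathbf X)+\mathrm{Div}(\mathcal G)\}+o(n_0\lambda). \tag{9}$$

The true graph has $\mathrm{Div}=0$ and prior probability at least $e^{-p^3}$, and $p^3=o(n_0\lambda)$. Hence the DAGs with $\mathrm{Div}>\lambda$ have posterior mass at most $e^{-n_0\lambda/2}$ in every round. Equation (9) also gives $\mathrm{Div}(\hat{\mathcal G})\le\lambda$.

**Estimates.** In (2), a conditional probability whose conditioning event has probability at least $\lambda$ is estimated with error $O(n_0^{-1/3}/\lambda)=o(T^{-2})$. The weights $P(\mathbf z)$ and the probability $P(Y=1)$ are estimated at least as well. The remaining terms have total weight at most $T^{-2}$, by Assumption 1. With Assumption 2, this gives

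$$|\hat\mu_a(\mathbf{Pa}^{\mathcal G}_{\langle a\rangle})-\mu_a|\le3T^{-2}\qquad\text{whenever }\mathcal G\in\mathbb G_d\text{ and }\mathrm{Div}(\mathcal G)\le\lambda. \tag{10}$$

The plug-in policy therefore has regret at most $6/T+o(1)$. It finds $\hat{\mathcal G}$ by the usual recursion over subsets (Silander & Myllymäki, 2006): the best DAG on a set of nodes is obtained by trying each node as a sink, with its best parent set among the others. This gives the stated running time.

**BBB.** Each Beta component of $\pi_a^t$ has variance at most $n_0^{-1/2}\le T^{-5}$. Its mean has moved from $\hat\mu_a(\mathbf Z)$ by at most $Tn_0^{-1/2}\le T^{-4}$. By (10) and the bound on the posterior mass,

$$\int(u-\mu_a)^2\,\pi_a^t(du)\le10\,T^{-4}.$$

The regret in round $t$ is at most $2\max_a|U_a(t)-\mu_a|$. We bound this maximum for each index.

- For TS, its expectation is at most $\sqrt{10K}\,T^{-2}$.
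- For UCB, it is at most $\sqrt{10}\,T^{-2}(1+c_0\sqrt{\log T})$.
- For Bayes-UCB and $t\ge2$, both closed tails of the chosen quantile have mass at least $1/(T(\log T)^{c_0})$. The maximum is thus at most $T^{-2}\sqrt{10T(\log T)^{c_0}}$.

Since $K\le2T$, each bound sums to $o(1)$ over $T$ rounds. The first round costs at most 1. $\square$

*Proof of Proposition 4.* We first show that $\mathcal B^\star$ is a limit of networks in $\mathcal C$. On a fixed DAG, the conditional probability tables that give an unfaithful distribution have Lebesgue measure zero (Meek, 1995). So there is a sequence of strictly positive, faithful networks on the graph of $\mathcal B^\star$ whose tables converge to those of $\mathcal B^\star$.

Under $P$, each event $\{X_{\langle a\rangle}=x_a,\mathbf Z=\mathbf z\}$ in Assumption 1 is either null or has probability at least $\theta>\lambda$, with $\theta$ as in Step 0 above. Every full configuration with $S_1S_2=0$ has positive probability. So in a null event, $\mathbf z$ sets a switch to 1, and such $\mathbf z$ have total probability at most $4\eta<T^{-2}$. Assumption 1 therefore holds eventually along the sequence.

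The quantity $\mathrm{Div}(\mathcal G)$ is continuous in the distribution, and there are finitely many DAGs. Eventually, then, every $\mathcal G\in\mathbb G_d$ with misfit at most $\lambda$ has misfit less than $2\lambda$ under $P$. By Proposition 2, its backdoor values are within $4\eta+o(1)$ of $\mu_a^\circ$. By Proposition 1, the true rewards are within $2\eta+o(1)$ of $\mu_a^\circ$. Since $6\eta<T^{-2}$, Assumption 2 also holds eventually.

The policy reads a bounded number of samples, so its regret is continuous in the tables. Hence $R_T(\mathcal B^\star)\le\sqrt{MT}/64$.

Now suppose that $\mathrm E_0\tau_{i^*}\le2T/M$. Consider three runs of the policy. All use observational samples from $P$, and their pulls are answered by $\mathcal B_0$, $\mathcal B_{i^*}$ and $\mathcal B^\star$ respectively. The third is the actual run on $\mathcal B^\star$.

The networks $\mathcal B_0$ and $\mathcal B_{i^*}$ respond identically to every arm that does not intervene on $A_{i^*}$. Under the other two arms, the remaining variables have the same distribution given $Y$. The Kullback–Leibler divergence of one such response is therefore

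$$\mathrm{KL}\big(\mathrm{Ber}(\tfrac12)\,\|\,\mathrm{Ber}(\tfrac12\pm\Delta)\big)=-\tfrac12\log(1-4\Delta^2)\le4\Delta^2.$$

By the chain rule, the divergence between the first two runs is at most $4\Delta^2\cdot2T/M\le1/8$. By Pinsker's inequality, their total variation distance is at most $1/4$. By Proposition 1, the last two runs are within distance $2\eta T\le1/8$. Thus on $\mathcal B^\star$,

$$\mathrm E\,\tau_{i^*}\le\frac{2T}{M}+\frac T4+\frac T8\le\frac T2 .$$

In $\mathcal B^\star$, every arm that does not intervene on $A_{i^*}$ loses at least $\Delta-4\eta\ge\Delta/2$ against the best arm. So $R_T(\mathcal B^\star)\ge\Delta T/4>\sqrt{MT}/64$, a contradiction. $\square$

*Proof of Theorem 1.* Put $\delta=(s_k-\alpha)/6$ and $L=\lceil1/\delta\rceil$. Choose $h\ge2$ so that $b=\lfloor\log_2\binom{2h}{h}\rfloor$ satisfies $2h+1\le(1+\delta)b$. This is possible because $\binom{2h}h\ge4^h/(2h+1)$.

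We use the sparsification lemma (Impagliazzo et al., 2001; Calabro et al., 2006) in the following form. There is a constant $\kappa=\kappa(k,\delta)$ such that any $k$-CNF on $n$ variables can be written, in time $2^{\delta n}\mathrm{poly}(n)$, as a disjunction of at most $2^{\delta n}$ $k$-CNFs on the same variables. In each of them, every variable occurs in at most $\kappa$ clauses.

Let $\gamma\in(0,1/b]$ be a constant fixed below. For large $n$, let $M$ be the power of two in $(\gamma n/2,\gamma n]$.

**Step 1: encoding $M$ candidates.** Let $\phi$ be a $k$-CNF on $n$ variables, each occurring in at most $\kappa+2$ clauses. Let $y_1,\dots,y_M$ be distinct assignments to one set of $L\log_2M$ variables. Call $y_i$ *extendable* if it extends to a satisfying assignment of $\phi$. We build a selection problem that points to $i^*$ whenever $y_{i^*}$ is the only extendable candidate.

Split the chosen variables into $L$ pieces of length $\log_2M$. For each piece, the indicators of all its $M$ assignments can be computed with $O(M)$ binary gates, by extending prefixes one bit at a time. The indicator $z_i$ of agreement with $y_i$ is a conjunction of $L$ of these. Compute all the $z_i$ and their disjunction, and insert copying gates so that every fan-out is at most two. The circuit has $O(LM)$ gates. Fix $\gamma$ so that this is at most $\delta n$.

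Introduce a variable for each gate. The *constraints* are the clauses of $\phi$, the gate equations, and the requirement that the disjunction be 1. Each constraint involves at most $k$ variables, and each variable occurs in a bounded number of constraints.

Add unconstrained variables as needed, and divide all variables into $N$ bundles of $b$, with $z_i$ first in bundle $i$. This is possible because $N\ge n/b\ge M$. Fix an injection from $\{0,1\}^b$ to the $h$-subsets of $\{1,\dots,2h\}$ whose image contains position 1 exactly when the first bit is 1. It exists because half of the $\binom{2h}h\ge2^b$ subsets contain position 1. Call the images *codewords*.

Make one block for each bundle, and forbid the following sets:

- every $(h+1)$-subset of a block;
- every $h$-subset of a block that is not a codeword;
- for each constraint, and each violating choice of codewords for the bundles it touches, the union of those codewords.

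The solutions correspond exactly to the assignments that satisfy all constraints, and a solution contains $A_i$ exactly when $z_i=1$. So the instance points to $i^*$ if $y_{i^*}$ is the only extendable candidate.

All forbidden sets have at least two elements. Their sizes, and the number containing any one element, are bounded by a constant $\omega=\omega(k,\delta)$ that does not depend on the unconstrained variables. This fixes $g$ and $d$. We add fewer than $bg$ unconstrained variables, so that $g$ divides $N$. For large $n$, equation (3) gives

$$n\le p\le(2h+1)N+d+3\le(1+\delta)^2n+O(1)\le(1+3\delta)n .$$

In particular, $M\ge\gamma K/16$. Set $c=\sqrt\gamma/256$, so that $c\sqrt{KT}\le\sqrt{MT}/64$.

**Step 2: discarding one candidate.** Suppose that a policy with running time $O(2^{\alpha p})$ has regret less than $c\sqrt{KT}$ on all of $\mathcal C$, for every sufficiently large $p$. As it pulls $T$ arms, $\log T=O(p)$.

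Run the simulation of Section 4.2 independently $nM^2$ times on the instance from Step 1. Discard a candidate for which the average of $\tau_i/T$ is smallest. That average is at most $1/M$.

If $y_{i^*}$ is the only extendable candidate, Proposition 4 gives $\mathrm E_0\tau_{i^*}/T>2/M$. By Hoeffding's inequality, $y_{i^*}$ is then discarded with probability at most $e^{-2n}$. One discard takes time $2^{\alpha(1+3\delta)n}\mathrm{poly}(n)$.

**Step 3: deciding satisfiability.** Sparsify the input formula, and treat each resulting formula as follows. Cover its variables by $u=\lceil n/(L\log_2M)\rceil$ sets of size $L\log_2M$, with each variable in at most two sets.

List all $M^L$ assignments to the first set. While the list has at least $M$ entries, take any $M$ of them and discard one by Step 2. If none of these $M$ is extendable, or if at least two are, the discard cannot remove the last extendable entry of the list. If exactly one is, it survives except with probability $e^{-2n}$.

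Branch over the fewer than $M$ survivors. In each branch, fix the survivor by unit clauses and repeat with the next set. Every variable still occurs in at most $\kappa+2$ clauses. At depth $u$, accept if the fixed values are consistent and satisfy the formula.

The search tree has $O(M^u)=O(M2^{\delta n})$ nodes, and each makes at most $M^L=\mathrm{poly}(n)$ discards. The algorithm never accepts an unsatisfiable formula. By a union bound, it rejects a satisfiable one with probability $o(1)$. Its running time, including sparsification, is

$$2^{\delta n}\cdot2^{\delta n}\cdot2^{\alpha(1+3\delta)n}\,\mathrm{poly}(n)\le2^{(\alpha+5\delta)n}\,\mathrm{poly}(n).$$

Since $\alpha+5\delta<s_k$, this contradicts the definition of $s_k$. $\square$

*Proof of Proposition 5.* Choose $\alpha'\in(\alpha,1)$, and take $d$ and $c$ from Theorem 1 for $\alpha'$. Suppose that the sampler exists, and let $T=p$.

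Consider the following policy. It draws $\mathcal D_0$ and runs the sampler $p$ times independently. Among the outputs in $\mathbb G_d$, it keeps one with the highest rounded score. It then acts as the plug-in policy does with that DAG, or arbitrarily if there is none. Its running time is $O(2^{\alpha'p})$.

The DAGs whose log marginal likelihood is more than $2p^3$ below that of the true graph have posterior mass at most $e^{-p^3}$. When the sampler is accurate, each run therefore returns a DAG of $\mathbb G_d$ outside this set with probability at least $1/3$.

With probability $1-o(1)$, the sampler is accurate, the event $\mathcal E$ from the proof of Proposition 3 holds, and some run returns such a DAG. By (9), the kept DAG then has $\mathrm{Div}\le\lambda$. By (10), the regret on this event is at most $6/T$.

The expected regret is thus $o(p)$, uniformly over $\mathcal C$. Theorem 1 gives a worst-case regret of at least $c\sqrt{2p(p-1)}$ for infinitely many $p$, a contradiction. $\square$
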